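\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Q{\mathbb{Q}}
\def\1{\mathbf{1}}
\def\ii{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\begin{document}

\title{Convex duality and sharp asymptotics for the multidimensional ruin problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $d$ insurers whose joint surplus is a random walk regulated in $\R^d_+$ by a Harrison--Reiman reflection matrix $R$. Ruin means that all companies are in deficit at once. For arbitrary i.i.d.\ increments we construct a dual storage process whose states are convex sets. It gives the ruin probability over every horizon, identifies the ladder height distribution and, unless ruin is certain, yields a Pollaczek--Khinchine formula. This corrects and extends formulas stated by Ramasubramanian, which we show to be false. The ruin probability at capital $a$ is the tail of a random vector at $R^{-1}a$, for every increment law without certain ruin, if and only if each company supports at most one other. Finally, suppose that ruin is possible, and assume Cram\'er's condition, nonlattice and continuity conditions, and a net profit condition in a single coordinate. We then find the exact asymptotics of the ruin probability in every dimension, uniformly over compact sets of directions in the open orthant.
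\end{abstract}

\section{Introduction}

Three classical theorems describe the ruin probability of a single insurer. Duality identifies it with the tail of a stationary storage process, the Pollaczek--Khinchine formula expands it in ladder heights, and the Cram\'er--Lundberg theorem gives its exact decay for light tailed claims; see \cite{AA,Fe}.

Ramasubramanian \cite{Ra} sought the first two for $d$ companies bound by a risk diversifying treaty. In his model Company $j$ pays a fraction $P_{ij}$ of any deficit of Company $i$, so the surplus solves a Skorokhod problem with reflection matrix $R=I-P^t$. The network is \emph{ruined} (ss-ruined, in his terminology) when every company has a positive deficit at the same time. Let $\psi(a)$ be the probability that this ever happens from initial capital $a$. Write $U_n$ for the net income in period $n$, and $\hat U_n=-R^{-1}U_n$.

The main results of \cite{Ra}, Theorems 3.6--3.8 there, concern renewal models in which every company is profitable. They assert the following.
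\begin{itemize}
\item $\psi(a)$ is the probability that the random walk with steps $\hat U_n$ exceeds $R^{-1}a$ before leaving the open orthant.
\item $\psi(a)=\P(M\gg R^{-1}a)$, where $M$ is a geometric sum of ladder heights.
\item The ladder height law is the law of $\hat U_1$ restricted to the open orthant.
\end{itemize}
The first and third assertions fail already for $d=1$. The second fails, for a suitable claim law, whenever $P\ne0$, even if the true ladder height law is used; see Theorem~\ref{T:vec} and Remark~\ref{R:old}. (We refer throughout to the arXiv paper. The abstract of \cite{Ra2} announces the same duality, but we have not examined that article.)

In this paper we prove network versions of all three classical theorems, for every dimension and every nonnegative $P$ with zero diagonal and spectral radius below one.
\begin{enumerate}
\item There is an exact sample path duality with a storage recursion on convex sets (Theorem~\ref{T:path}). For any i.i.d.\ increments, without moment assumptions, it determines the ladder height law and decides whether ruin is certain. If ruin is not certain, it gives a Pollaczek--Khinchine formula (Theorem~\ref{T:PK}). For this, one positive coordinate of $R^{-1}\E U_1$ suffices.
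\item The sets can be replaced by vectors, for all such increment laws, exactly when each column of $P$ has at most one nonzero entry (Theorem~\ref{T:vec}). This covers every treaty between two companies.
\item Under (H2)--(H5) below, which include Cram\'er's condition, we find the exact asymptotics of $\psi(a)$, uniformly over compact sets of directions in the open orthant (Theorem~\ref{T:CL}). The constant is expressed through the dual. Along each ray in the open orthant,
\[
\psi(ta)\sim c\,t^{-(r-1)/2}e^{-\gamma t},
\]
where $\gamma$ and $r\in\{1,\dots,d\}$ are read off from a convex program.
\end{enumerate}
Our Pollaczek--Khinchine formula is a series, and we do not claim a closed form. In boundary directions we obtain only logarithmic asymptotics.

The results apply to the Cram\'er--Lundberg networks of \cite{Ra}. For the identical, equally capitalised companies of Example~\ref{Ex}, $r$ is the number of companies whose shareholders bear part of their own company's deficit.

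Constructing duals from inverse images goes back to Siegmund \cite{Si}, Asmussen and Sigman \cite{AS} and, with set valued states, B{\l}aszczyszyn and Sigman \cite{BS}. What we add is the explicit convex recursion for oblique reflection, and its consequences. The passage from time reversal to a Wiener--Hopf factorisation follows Greenwood and Shaked \cite{GS1,GS2}, and for $P=0$ our ladder identities are essentially theirs. Duality for parallel companies without a treaty appears in \cite{BBRW}. Ivanovs and Boxma \cite{IB} found the Laplace transform of the survival probability for two independent companies with mutual coverage, working mainly with $P_{12}P_{21}\ge1$. The closest asymptotic result is that of Pan and Borovkov \cite{PB}, for an \emph{unregulated} walk hitting an orthant that recedes along a fixed ray. They prove the case $r=d$ for that problem and indicate the intermediate powers. Here reflection can act during a positive fraction of the path to ruin, and we control it through the convexity of the dual.

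Section 2 contains the sample path results. Section 3 treats in turn the Pollaczek--Khinchine formula, vector valued duals, asymptotics and examples.

\subsection{Hypotheses}

Notation: inequalities between vectors are coordinatewise, and $x\gg y$ means $x_i>y_i$ for all $i$. Put $G=\{x\gg0\}$ and $\overline G=\R^d_+$. The unit vectors are $e_i$, and $\1=\sum_i e_i$. We write $\lesssim$ for an inequality up to a constant factor.

\begin{description}
\item[(H1)] $R=I-P^t$, where $P$ is nonnegative, with zero diagonal and spectral radius less than $1$.
\end{description}
We assume (H1) throughout. In Section 3, $U_1,U_2,\dots$ are i.i.d.\ in $\R^d$. The following are assumed only where stated.
\begin{description}
\item[(H2)] $\P(\hat U_1\gg0)>0$.
\item[(H3)] $U_1$ is integrable, and $(R^{-1}\E U_1)_i>0$ for at least one $i$.
\item[(H4)] $\varphi(\theta)=\E e^{\ip{\theta}{\hat U_1}}$ is finite on a neighbourhood of $\Theta=\{\theta\ge0:\varphi(\theta)\le1\}$.
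\item[(H5)] $|\E e^{\ii\ip{\xi}{\hat U_1}}|<1$ for $\xi\ne0$, and no coordinate of $\hat U_1$ has an atom in $[0,\infty)$.
\item[(L)] Each column of $P$ has at most one nonzero entry.
\end{description}

\begin{Remark}
The hypotheses of the main theorems of \cite{Ra} imply (H2) and (H3). Since $R^{-1}=\sum_{n\ge0}(P^t)^n$ is nonnegative, the cone
\[
K=R^{-1}\overline G=\{q:q\ge P^tq\}
\]
lies in $\overline G$. The vector $h=R^{-1}\1\gg0$ is an interior point of $K$. For a capital $a\in\overline G$ we always write $b=R^{-1}a\in K$.
\end{Remark}

\section{Deterministic setup}

\subsection{Skorokhod problem and ruin}

Let $a\in\overline G$ and $u_1,u_2,\ldots\in\R^d$. The surplus $z_k$ and the pushing part $y_k$ are defined by $z_0=a$, $y_0=0$ and
\begin{equation}\label{SP}
z_k=z_{k-1}+u_k+R\Delta y_k,\quad z_k\ge0,\quad \Delta y_k\ge0,\quad \ip{z_k}{\Delta y_k}=0,
\end{equation}
where $\Delta y_k=y_k-y_{k-1}$. Under (H1) each of these linear complementarity problems has a unique solution \cite{CPS}. We call $k$ a \emph{ruin time} for $a$ if $\Delta y_k\gg0$; the recursion continues afterwards. Put $q_k=q_k^{(a)}=R^{-1}z_k$. Part (i) below is the well known least element property \cite{CPS}.

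\begin{Lemma}\label{L:least}
(i) $q_k$ is the least element of $\{q\in K:q\ge q_{k-1}+R^{-1}u_k\}$.

(ii) $k$ is a ruin time if and only if $-R^{-1}u_k\gg q_{k-1}$. In that case $q_k=0$ and $y_k=-\sum_{j\le k}R^{-1}u_j-b\gg0$.

(iii) If $a\le a'$, then $q^{(a)}_k\le q_k^{(a')}\le q^{(a)}_k+R^{-1}(a'-a)$. Hence every ruin time for $a'$ is a ruin time for $a$.
\end{Lemma}

\begin{proof}
The vector $q_k=q_{k-1}+R^{-1}u_k+\Delta y_k$ belongs to the set in (i). Let $q$ be another member, and put $\delta=(q_k-q)^+$. If $\delta_i>0$, then $(\Delta y_k)_i>0$. So $(Rq_k)_i=0\le(Rq)_i$, which gives $\delta_i\le(P^t\delta)_i$. Thus $\delta\le P^t\delta\le(P^t)^n\delta\to0$, proving (i).

At a ruin time $q_k=0$, so $\Delta y_k=-R^{-1}u_k-q_{k-1}$. Conversely, if the right side is $\gg0$, then $q_k=0$ by (i) and the same identity holds. Summing \eqref{SP} gives the value of $y_k$. Part (iii) follows from (i) by induction, because $R^{-1}(a'-a)\in K$.
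\end{proof}

\subsection{Storage network in finite discrete time horizon}

For $x\in\R^d$ and $B\subseteq K$ define
\[
\Gamma_x(B)=K\cap(B+x-G)=\{q\in K:q\ll c+x\text{ for some }c\in B\}.
\]
Given inputs $\hat u_1,\hat u_2,\dots$ with partial sums $s_k$, set
\begin{equation}\label{dual}
\begin{aligned}
C_0&=\{0\},& C_k&=\Gamma_{\hat u_k}(C_{k-1}),\\
D_0&=\varnothing,& D_k&=\Gamma_{\hat u_k}(D_{k-1}\cup\{0\}),
\end{aligned}
\end{equation}
and let $\sigma=\inf\{k\ge1:C_k=\varnothing\}$.

Think of $d$ depots with net inputs $\hat u_k$. Stock may be discarded, and the stock vector must stay in $K$: Depot $j$ has to hold a reserve $\sum_iP_{ij}q_i$ against the stocks of the others. Then $C_k$ is the set of attainable stocks, and $\sigma$ is the time at which no feasible plan remains. The sequence $D_k$ starts afresh after each such failure. For $d=1$, $D_k=[0,w_k)$ with $w_k=(w_{k-1}+\hat u_k)^+$, which is Lindley's recursion.

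\begin{Lemma}\label{L:sets}
Let $n\ge1$, and let $B$ be $C_n$ or $D_n$.

(i) $B$ is bounded and convex. If $c\in B$, then $B$ contains every $q\in K$ with $q\le c$, and it contains $c+\varepsilon h$ for small $\varepsilon>0$.

(ii) $\sigma>n$ if and only if $0\in C_n$. Also $C_n=D_n$ for $n\le\sigma$.

(iii) $c\in C_n$ if and only if there are vectors $v_j$ with
\begin{equation}\label{plan}
0\ll v_1\le\dots\le v_n,\qquad s_j-v_j\in K\quad(j\le n),\qquad c=s_n-v_n.
\end{equation}
\end{Lemma}

\begin{proof}
Part (i) follows by induction from the definition of $\Gamma_x$. For the convexity of $D_n$, note that a nonempty $D_{n-1}$ already contains $0$. Part (ii) follows from (i). By (i), $C_k-G=C_k-\overline G$ for $k\ge1$, and (iii) follows on unwinding \eqref{dual}.
\end{proof}

\subsection{A connection}

\begin{Theorem}\label{T:path}
Fix $n\ge1$ and put $\hat u_k=-R^{-1}u_{n+1-k}$ for $1\le k\le n$. For every $a\in\overline G$:

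(i) $n$ is a ruin time for $a$ if and only if $b\in C_n$;

(ii) some $k\le n$ is a ruin time for $a$ if and only if $b\in D_n$.
\end{Theorem}

\begin{proof}
For $n=1$ both parts are Lemma~\ref{L:least}(ii). Let $n\ge2$, and let $B$ be $C_{n-1}$ or $D_{n-1}$. We claim that
\begin{equation}\label{onestep}
q_1\in B\iff b\in\Gamma_{\hat u_n}(B).
\end{equation}
If $q_1\in B$, then $c=q_1+\varepsilon h$ lies in $B$ for small $\varepsilon$, and $c\gg b-\hat u_n$. Conversely, if $c\in B$ and $c\gg b-\hat u_n$, then $q_1\le c$ by Lemma~\ref{L:least}(i), so $q_1\in B$.

Apply the induction hypothesis to the capital $z_1$ and the incomes $u_2,\dots,u_n$. It shows that $n$ is a ruin time if and only if $q_1\in C_{n-1}$, and that one of $2,\dots,n$ is a ruin time if and only if $q_1\in D_{n-1}$. Finally, $1$ is a ruin time if and only if $b\in\Gamma_{\hat u_n}(\{0\})$. Both parts now follow from \eqref{onestep}.
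\end{proof}

Under (L) the sets can be encoded by vectors. For $x\in G$ put
\[
\Pi(x)_i=\min\{x_j/(P^n)_{ij}:\ n\ge0,\ 1\le j\le d,\ (P^n)_{ij}>0\},
\]
and put $\Pi(x)=0$ for $x\notin G$. The minimum is attained because $P^n\to0$. For $d=2$ and $x\in G$ it is $\Pi(x)=(x_1\wedge(x_2/P_{12}),\,x_2\wedge(x_1/P_{21}))$.

\begin{Proposition}\label{P:vec}
Assume (L). Let $w_0=0$ and $w_k=\Pi(w_{k-1}+\hat u_k)$. Then $D_k=\{q\in K:q\ll w_k\}$, and $w_k$ is the coordinatewise supremum of $D_k\cup\{0\}$.
\end{Proposition}

\begin{proof}
Under (L), $K=\{q\ge0:q_j\ge P_{ij}q_i\text{ for all }i,j\}$. Let $x\in G$. Then $0\ll\Pi(x)\le x$, and $\Pi(x)\in K$ because $(P^{n+1})_{il}\ge P_{ij}(P^n)_{jl}$. Every $q\in K$ satisfies $q_j\ge(P^n)_{ij}q_i$. Hence, for $q\in K$, we have $q\ll x$ if and only if $q\ll\Pi(x)$. For $x\notin G$ both conditions are false.

Suppose $D_k$ has the stated form. If $w_k\gg0$, then $(1-\varepsilon)w_k\in D_k$ for $0<\varepsilon<1$. Otherwise $w_k=0$. In both cases $w_k$ is the stated supremum, and $(D_k\cup\{0\})-G=w_k-G$. Therefore $D_{k+1}=\{q\in K:q\ll w_k+\hat u_{k+1}\}=\{q\in K:q\ll w_{k+1}\}$.
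\end{proof}

\section{Stochastic setup}

\subsection{Two related processes}

The insurance network solves \eqref{SP} with $u_k=U_k$. Let $\varrho^{(a)}$ be its first ruin time, so that $\psi(a)=\P(\varrho^{(a)}<\infty)$.

The storage network is \eqref{dual} with $\hat u_k=\hat U_k$. From now on $C_n,D_n,\sigma$ refer to it, $W_n$ denotes the corresponding $w_n$, and $S_n=\hat U_1+\dots+\hat U_n$. Random sets carry the $\sigma$-field generated by the events $\{q\in D\}$. For $C_n$ and $D_n$ these events are open conditions on the inputs.

Let $\tau_1<\tau_2<\cdots$ be the ruin times for capital $0$, with $\tau_0=0$ and $\tau_k=\infty$ if there are fewer than $k$. Let $\beta$ be their number. At these times the pushing part equals $S_n$, by Lemma~\ref{L:least}(ii). So the ladder height distribution of \cite{Ra} and its mass are
\[
\alpha(\cdot)=\P(\tau_1<\infty,\ S_{\tau_1}\in\cdot),\qquad p=\psi(0).
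\]
If $p>0$, let $\Lambda_1,\Lambda_2,\dots$ be independent copies of the \emph{ladder map} $\Gamma_{\hat U_1}\circ\dots\circ\Gamma_{\hat U_{\tau_1}}$, conditioned on $\tau_1<\infty$.

\subsection{Pollaczek--Khinchine formula}

\begin{Theorem}\label{T:PK}
Let the law of $U_1$ be arbitrary.

(i) $\P(\varrho^{(a)}\le n)=\P(b\in D_n)$ for all $a\in\overline G$ and $n\ge1$.

(ii) We have $1-p=1/\E\sigma$ and
\begin{equation}\label{ladder}
\sum_{k\ge0}\alpha^{*k}(\cdot)=\sum_{n\ge0}\P(\sigma>n,\ S_n\in\cdot).
\end{equation}
For $0<s<1$ and $\xi\in\R^d$, with $s^\infty=0$,
\begin{equation}\label{WH}
1-\E\big[s^{\tau_1}e^{\ii\ip{\xi}{S_{\tau_1}}}\big]
=\frac{1-s\,\E e^{\ii\ip{\xi}{\hat U_1}}}{1-\E\big[s^{\sigma}e^{\ii\ip{\xi}{S_\sigma}}\big]}.
\end{equation}

(iii) If $\E\sigma=\infty$, then $\psi\equiv1$.

(iv) If $\E\sigma<\infty$, then the law of $D_n$ converges in total variation to that of a bounded convex set $D_\infty$. For all $a\in\overline G$,
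\begin{align}
\psi(a)=\P(b\in D_\infty)
&=(1-p)\sum_{k\ge1}p^k\,\P\big(b\in\Lambda_1\circ\dots\circ\Lambda_k(\{0\})\big)\label{PK1}\\
&=\frac1{\E\sigma}\sum_{n\ge1}\P(b\in C_n).\label{PK2}
\end{align}
In particular $\psi(a)\to0$ as $|a|\to\infty$.
\end{Theorem}

By \eqref{plan}, every term of \eqref{PK2}, and of $\E\sigma=\sum_{n\ge0}\P(0\in C_n)$, is the probability that an explicit linear system in $U_1,\dots,U_n$ is feasible.

\begin{proof}
Reversing $U_1,\dots,U_n$ preserves their law and their sum. By Theorem~\ref{T:path}, the set $\mathcal D_n=\{R^{-1}a:\varrho^{(a)}\le n\}$ therefore has the law of $D_n$, which gives (i). Likewise
\begin{equation}\label{rev}
\P(n\text{ is a ruin time for }a,\ S_n\in\cdot)=\P(b\in C_n,\ S_n\in\cdot).
\end{equation}

(ii) For $a=0$, \eqref{rev} reads $\sum_k\P(\tau_k=n,S_n\in\cdot)=\P(\sigma>n,S_n\in\cdot)$. The surplus vanishes at each finite $\tau_k$, so $(\tau_k,S_{\tau_k})$ is a possibly terminating random walk. Summing over $n$ gives \eqref{ladder}, and its total mass gives $1/(1-p)=\E\sigma$. Taking transforms instead shows that the left side of \eqref{WH} is $1/\Psi$, where
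\[
\Psi=\sum_{n\ge0}s^n\E[e^{\ii\ip{\xi}{S_n}};\sigma>n].
\]
As $\{\sigma>n\}$ is independent of $\hat U_{n+1}$, the product $(1-s\,\E e^{\ii\ip{\xi}{\hat U_1}})\Psi$ telescopes to the denominator in \eqref{WH}.

(iii) Here $p=1$, so (H2) holds by Lemma~\ref{L:least}(ii). Choose $\varepsilon>0$ with $\P(\hat U_1\gg\varepsilon h)>0$, and $l\ge1$ with $l\varepsilon h\ge b$. By Lemma~\ref{L:least}(iii), $q^{(a)}_{\tau_k}\le b$ for all $k$. Suppose the $l$ steps following $\tau_k$ are all $\gg\varepsilon h$. Then $q^{(a)}_{\tau_k+j}\le(l-j)\varepsilon h$ for $j\le l$ by Lemma~\ref{L:least}(i), so $\tau_k+l$ is a ruin time for $a$. For $k=0,l,2l,\dots$ these trials are independent, with the same positive success probability. Hence $\psi(a)=1$.

(iv) Now $\P(\beta=k)=(1-p)p^k$. Every ruin time for $a$ is a ruin time for $0$, and from that time on the two networks coincide. So $a$ is ever ruined if and only if $\beta\ge1$ and $\tau_\beta$ is a ruin time for $a$. By Theorem~\ref{T:path}(i), for $n\ge\tau_\beta$ the set $\mathcal D_n$ equals
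\[
D_\infty:=\Gamma_{\hat U_1}\circ\dots\circ\Gamma_{\hat U_{\tau_\beta}}(\{0\}),
\]
read as $\varnothing$ if $\beta=0$. This proves the convergence. Given $\beta=k$, the $k$ blocks of steps between ladder epochs are independent copies of the first block conditioned on $\tau_1<\infty$. This gives \eqref{PK1}.

Finally, given that $n$ is a ruin time for $a$, it is the last one with probability $1-p$. Summing over $n$ and using \eqref{rev} gives \eqref{PK2}.
\end{proof}

The next lemma will be used twice.

\begin{Lemma}\label{L:surv}
Assume (H2), and let $\hat U_1$ be integrable. Let $\lambda\ge0$ satisfy $R(\E\hat U_1-\lambda)\gg0$. Then for some $L<\infty$ the following event has positive probability: for every $n\ge1$ there is $c\in C_n$ with $S_n-c\le L\1+n\lambda$.
\end{Lemma}

\begin{proof}
Choose $\varepsilon,L'>0$ with $\P(\varepsilon h\ll\hat U_1\le L'\1)>0$. By the strong law and independence, for some $l\ge1$ the following has positive probability: $\varepsilon h\ll\hat U_j\le L'\1$ for all $j\le l$, and
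\[
R(S_j-S_l-(j-l)\lambda)\ge-l\varepsilon\1\quad\text{for all }j>l.
\]
On this event, use \eqref{plan} with $v_j=S_j-j\varepsilon h$ for $j\le l$ and $v_j=v_l+(j-l)\lambda$ for $j>l$. We may take $L=lL'$.
\end{proof}

\begin{Corollary}\label{C:profit}
(i) If (H2) fails, then $\psi\equiv0$.

(ii) If (H3) holds, then $\E\sigma<\infty$.

(iii) If (H2) holds, $U_1$ is integrable and $R^{-1}\E U_1\ll0$, then $\psi\equiv1$.
\end{Corollary}

\begin{proof}
A ruin time $n$ requires $\hat U_n\gg0$ and $S_n\gg0$. This gives (i). Under (H3) a coordinate of $S_n$ tends to $-\infty$, so $\beta<\infty$ and $p<1$. For (iii), Lemma~\ref{L:surv} with $\lambda=\E\hat U_1-\varepsilon h$ and small $\varepsilon>0$ gives $\P(\sigma=\infty)>0$.
\end{proof}

The drift condition in (iii) is the usual stability condition for such networks; see \cite{KW}. In the remaining critical case the mean need not decide. Take $d=3$, $P=0$ and standard normal coordinates. By Sparre Andersen's theorem \cite[Ch.~XII]{Fe}, $\P(\sigma>n)$ has order $n^{-3/2}$ if the coordinates are independent, and order $n^{-1/2}$ if they are equal.

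\subsection{Vector valued duals}

When $p<1$, let $M=S_{\tau_\beta}$ be the sum of the ladder heights. Its law is $(1-p)\sum_{k\ge0}\alpha^{*k}$.

\begin{Theorem}\label{T:vec}
(i) If $p<1$, then $\psi(a)\le\P(M\gg b)$, with equality when $P=0$.

(ii) Under (L), $\P(\varrho^{(a)}\le n)=\P(W_n\gg b)$. If also $p<1$, then the law of $W_n$ converges in total variation, and the limit satisfies $\psi(a)=\P(W_\infty\gg b)$.

(iii) Let $P\ne0$. There is an increment law for which the inequality in (i) is strict at some $a$. It has the form $U_1=c-X$, where $c\gg0$ is constant, $X\ge0$ is absolutely continuous with unbounded marginals, and $\E U_1\gg0$. If (L) fails, this law can be chosen so that no random vector $W$ satisfies $\psi(a)=\P(W\gg R^{-1}a)$ for all $a\in\overline G$.
\end{Theorem}

\begin{proof}
(i) If $a$ is ruined, it is ruined at $\tau_\beta$, and then $M\gg b$. If $P=0$, then $b\in C_n$ exactly when $\sigma>n$ and $S_n\gg b$. Equality then follows from \eqref{ladder} and \eqref{PK2}.

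(ii) Combine Proposition~\ref{P:vec} with Theorem~\ref{T:PK}.

(iii) Choose a nonzero column $l$ of $P$, with at least two nonzero entries if (L) fails. Then $R^{-1}(\1-e_l)\gg0$. Fix $t$ so large that $q^*=tR^{-1}(\1-e_l)\gg h+e_l$, and put
\[
x=h+e_l-q^*\ll0,\qquad x'=q^*+\1-e_l\gg h,\qquad \ell(b)=\sum_iP_{il}(b_i-h_i).
\]
Let $b$ be close to $h$, and let $-R^{-1}u_1=x$. Then \eqref{SP} is solved by
\[
\Delta y_1=\big(1-(R(b-h))_l\big)e_l,\qquad q_1=q^*+(b-h)-(R(b-h))_l\,e_l.
\]
Indeed $(Rq_1)_l=0$, and the other coordinates of $Rq_1$ are close to $t$. Since $(q_1)_l=q^*_l+\ell(b)$, Lemma~\ref{L:least}(ii) shows that
\begin{equation}\label{half}
\text{the successive steps }x,x'\text{ cause ruin at time }2\iff\ell(b)<0.
\end{equation}

Let $\varepsilon=1/100$ and $\hat U_k=\chi_k+L^{-1}R^{-1}\zeta_k$. Here $\chi_k$ equals $x$, $x'$, $-Lh$ with probabilities $\varepsilon$, $\varepsilon$, $1-2\varepsilon$, and $\zeta_k$ is an independent vector of independent standard exponentials. For large $L$ this law has the required form, with $c=L\1$ and $X=L\1+R\chi_1+\zeta_1/L$.

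Let $N_n$ count the $k\le n$ with $\chi_k=-Lh$. For $L\ge1$,
\[
(S_n)_1\le\sum_{k\le n}(x'+R^{-1}\zeta_k)_1-Lh_1N_n.
\]
By the strong law, the sum divided by $N_n$ is a.s.\ bounded over those $n$ with $N_n\ge1$, and the law of its supremum does not depend on $L$. So the probability of a ruin time with $N_n\ge1$ tends to $0$ as $L\to\infty$. Also $\P(N_3=0)=8\varepsilon^3$. Let $b$ be near $h$, with $\ell(b)\ne0$. By \eqref{half}, every limit point of $\psi(Rb)$ as $L\to\infty$ lies in
\begin{equation}\label{approx}
\varepsilon+\varepsilon^2 1_{\{\ell(b)<0\}}+[0,8\varepsilon^3].
\end{equation}

The steps $x,x'$, and all nearby pairs, ruin some capital at time $2$. Hence they ruin the capital $0$ at time $2$. As $x+x'=h+\1\gg b$, we get $\liminf_L\P(M\gg b)\ge\varepsilon+\varepsilon^2$. For $\ell(b)>0$ this exceeds every number in \eqref{approx}.

Finally, let $P_{il},P_{jl}>0$ with $i\ne j$. For small $\eta>0$ put $f=2\eta e_i/P_{il}$, $f'=2\eta e_j/P_{jl}$ and $b_0=h-\frac32f$. Every tail function $F(b)=\P(W\gg b)$ satisfies
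\[
F(b_0)-F(b_0+f)-F(b_0+f')+F(b_0+f+f')\ge0,
\]
since the left side is the probability of a box. At these four points $\ell$ equals $-3\eta,-\eta,-\eta,\eta$. For $F(b)=\psi(Rb)$, \eqref{approx} shows that the left side has upper limit at most $-\varepsilon^2+16\varepsilon^3<0$.
\end{proof}

\begin{Remark}\label{R:old}
We can now locate the errors in \cite{Ra}.

(a) At $a=0$, Theorems 3.6--3.8 there give $\psi(0)=\P(\hat U_1\gg0)$, which is $\P(\varrho^{(0)}=1)$. Their hypotheses imply that this number is less than $1$ and that $\P(\hat U_2\gg q)>0$ for all $q$. So $\P(\varrho^{(0)}=2)>0$, and the identity fails. For one company with Poisson arrivals, exponential claims and load $\rho<1$, its two sides are $\rho$ and $\rho/(1+\rho)$. The cause is that time reversal depends on the horizon, so it cannot be applied to a union over all horizons at once.

(b) By Theorem~\ref{T:vec}(iii), correcting $p$ and $\alpha$ does not rescue the formula $\psi(a)=\P(M\gg b)$ when $P\ne0$.

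(c) Theorem 2.7 there amounts to saying that $n$ is a ruin time exactly when $s_1,\dots,s_n\gg0$ and $s_n\gg b$. For $P\neq0$, the inputs $\hat u_1=x'$, $\hat u_2=x$ with $b$ near $h$ and $\ell(b)>0$ contradict this, by \eqref{half}.
\end{Remark}

\subsection{Cram\'er--Lundberg asymptotics}

Assume (H2)--(H5) in this subsection. The set $\Theta$ is convex, closed by Fatou's lemma, and bounded by (H2). Put
\[
\gamma(b)=\max_{\theta\in\Theta}\ip{\theta}{b}.
\]
Let $b\gg0$. Any maximiser has $\varphi(\theta)=1$, since otherwise it could be increased. By strict convexity of $\varphi$, the maximiser $\theta=\theta(b)$ is unique, and hence continuous in $b$. By (H3), $\varphi(se_i)<1$ for some $i$ and small $s>0$. So $\theta\ne0$, and Slater's condition holds.

Let $\P_\theta$ make the $\hat U_k$ i.i.d.\ with law $e^{\ip{\theta}{x}}\P(\hat U_1\in dx)$. Let $m$ and $\Sigma$ be the mean and covariance of this law; $\Sigma$ is nonsingular by (H5). The Kuhn--Tucker conditions give $T>0$ and $\nu\ge0$ with
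\begin{equation}\label{KT}
b=T(m-\nu),\qquad\theta_i\nu_i=0\quad(1\le i\le d).
\end{equation}
Thus $m\gg0$ and $T=\gamma(b)/\ip{\theta}{m}$. The quantities $\theta,m,\Sigma,\nu$ and $T/|b|$ are continuous functions of $b/|b|$.

Write $g_\Sigma$ for the centred normal density with covariance $\Sigma$, and define
\[
\mathcal I(b)=\int_{\R}\int_G e^{-\ip{\theta}{y}}g_{T\Sigma}(b+y-um)\,dy\,du.
\]
The dual enters through the sets
\[
E_k=\{w\in[0,\infty]^d:\ w\gg S_k-c\text{ for some }c\in C_k\},
\]
which decrease in $k$ by \eqref{dual}. Let $\zeta_1,\dots,\zeta_d$ be independent standard exponentials, independent of the walk. Let $\zeta/\theta$ have coordinates $\zeta_i/\theta_i\in(0,\infty]$, and put
\begin{equation}\label{kappa}
\kappa(\theta)=\P_\theta(\zeta/\theta\in E_k\text{ for all }k\ge1).
\end{equation}

\begin{Theorem}\label{T:CL}
Assume (H2)--(H5). The function $a\mapsto\kappa(\theta(R^{-1}a))$ is positive and continuous on $G$. As $|a|\to\infty$, uniformly for $a/|a|$ in compact subsets of $G$,
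\begin{equation}\label{CL}
\psi(a)=(1+o(1))\,\frac{\kappa(\theta(b))}{\E\sigma}\,\mathcal I(b)\,e^{-\gamma(b)}.
\end{equation}
\end{Theorem}

The uniformity includes the directions at which the number of positive coordinates of $\theta$ changes. We shall compare \eqref{PK2} with the renewal function of the free walk,
\[
V(x)=\sum_{n\ge0}\P(S_n\gg x).
\]
The first lemma is Stone's local limit theorem \cite{St}, with a standard companion bound. We recall the argument in order to exhibit the uniformity.

\begin{Lemma}\label{L:llt}
The following hold uniformly in $\theta\in\Theta$ with $\varphi(\theta)=1$.

(i) For fixed $\eta>0$, and $(z-nm)/\sqrt n$ in a bounded set,
\[
\P_\theta(S_n\in z+(0,\eta]^d)=\eta^dg_{n\Sigma}(z-nm)+o(n^{-d/2}).
\]

(ii) For $\varnothing\ne J\subseteq\{1,\dots,d\}$, $z\in\R^J$, $\rho\ge0$ and $n\ge1$,
\[
\P_\theta\big((S_n)_J\in z+(0,1]^J,\ |S_n-nm|\ge\rho\big)\lesssim n^{-|J|/2}(1+\rho/\sqrt n)^{-d-2}.
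\]
\end{Lemma}

\begin{proof}
These $\theta$ form a compact set. The tilted laws have a common exponential moment, and they are nonlattice, being equivalent to the original law. So on each bounded set of $\xi$ we have $|\varphi(\theta+\ii\xi)|\le e^{-c|\xi|^2}$, with $c>0$ independent of $\theta$.

Fix a positive, continuous, integrable $f_0$ whose Fourier transform has compact support. Let $n\to\infty$, $\theta\to\theta_*$, $\Sigma\to\Sigma_*$ and $(z-nm)/\sqrt n\to y$. Fourier inversion and dominated convergence give
\[
n^{d/2}\E_\theta f(S_n-z)\to g_{\Sigma_*}(y)\int f\qquad\text{for every }f=f_0e^{\ii\ip{\xi}{\cdot}}.
\]
By L\'evy's continuity theorem, $n^{d/2}f_0(x)\P_\theta(S_n-z\in dx)$ converges weakly to $g_{\Sigma_*}(y)f_0(x)\,dx$. This proves (i).

The same inversion in $\R^J$ gives (ii) for $\rho=0$. In general, split $S_n$ into two independent halves. One of them deviates from its mean by at least $\rho/2$. Apply Markov's inequality of order $d+2$ to that half, and the case $\rho=0$ to the other.
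\end{proof}

In the next lemma and in the proof of the theorem, limits are taken along a sequence with $|b|\to\infty$ and $b/|b|$ converging in $G$. Stars denote the limits of $\theta,m,\Sigma,\nu$.

\begin{Lemma}\label{L:V}
For fixed $x\in\R^d$,
\begin{equation}\label{V1}
V(b+x)\sim e^{-\ip{\theta}{b+x}}\mathcal I(b).
\end{equation}
For large $|b|$, uniformly in $x\in\R^d$,
\begin{equation}\label{V2}
V(b+x)\lesssim(1+|x|)^{d+2}e^{-\ip{\theta}{x}}V(b).
\end{equation}
\end{Lemma}

\begin{proof}
It suffices to prove both claims along a further subsequence of any given subsequence. So assume $\sqrt T\theta_i\to\vartheta_i$ and $\sqrt T\nu_i\to\omega_i$ in $[0,\infty]$. Put
\[
J=\{i:\vartheta_i=\infty\}\ne\varnothing,\qquad r=|J|,\qquad \Xi=\prod_{i\in J}(\sqrt T\theta_i)^{-1}\gtrsim T^{-d/2}.
\]
Eventually $\nu_J=0$, so $b_J=Tm_J$. With $F(y)=e^{-\ip{\theta}{y}}1_G(y)$, a change of measure gives
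\[
e^{\ip{\theta}{b+x}}V(b+x)=\sum_{n\ge0}f_n,\qquad f_n=\E_\theta F(S_n-b-x).
\]

\emph{A bound.} If $(S_n-b-x)_J\in z+(0,1]^J$ with $z\in\mathbb Z_+^J$, then
\[
|S_n-nm|\ge\rho:=\big(|n-T||m_J|-|x|-|z|-\sqrt d\big)^+.
\]
This $\rho$ satisfies
\[
1+\frac{|n-T|}{\sqrt{n\vee T}}\lesssim\Big(1+\frac\rho{\sqrt n}\Big)(1+|x|)\Big(1+\frac{|z|}{\sqrt T}\Big).
\]
Since $T^{-1/2}\le\theta_i\lesssim1$ for $i\in J$, we also have
\[
\sum_{z\in\mathbb Z_+^J}e^{-\ip{\theta_J}{z}}(1+|z|/\sqrt T)^{d+2}\lesssim T^{r/2}\Xi.
\]
Summing Lemma~\ref{L:llt}(ii) over $z$ gives, for $n\ge1$,
\begin{equation}\label{dom}
f_n\lesssim(1+|x|)^{d+2}\,\Xi\,(T/n)^{r/2}\Big(1+\frac{|n-T|}{\sqrt{n\vee T}}\Big)^{-d-2}.
\end{equation}
The term $n=0$ is at most $1_{\{|x|\ge|b|\}}\lesssim|x|^{d+2}\Xi$. Hence the terms with $n\notin[T/2,2T]$ sum to $O((1+|x|)^{d+2}\Xi)$, and the whole sum is $O((1+|x|)^{d+2}\sqrt T\,\Xi)$.

\emph{The limit.} Fix $x$ and $s\in\R$, and let $n=\lfloor T+s\sqrt T\rfloor$. Consider the region of $y\in G$ where $\theta_iy_i\le L$ for $i\in J$ and $|y_j-T\nu_j|\le L\sqrt T$ for $j\notin J$. Partition $G$ into cubes of side $\eta$. For fixed $L$ and $\eta$, only $O(T^{d/2}\Xi)$ cubes meet the region. Lemma~\ref{L:llt}(i) applies to $S_n-b-x$ on these cubes, with total error $o(\Xi)$. On each cube $F$ varies by a factor $1+O(\eta)$.

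By Lemma~\ref{L:llt}(ii), the complement of the region contributes $O(\Xi(e^{-L}+L^{-d-2}))$ to $f_n$ for large $L$. The same bound holds for a Gaussian walk. Letting $T\to\infty$, then $\eta\to0$ and $L\to\infty$, we get
\[
f_n=\int F(y)\,g_{n\Sigma}(b+x+y-nm)\,dy+o(\Xi).
\]
Substitute $y_i=w_i/\theta_i$ for $i\in J$, and $y_j=T\nu_j+\sqrt Tw_j$ for $j\notin J$. By \eqref{KT} and dominated convergence,
\[
\frac{f_n}{\Xi}\to f(s):=\int_{\{w\in\R^{J^c}:\,w\gg-\omega_{J^c}\}}e^{-\ip{\vartheta_{J^c}}{w}}\,g_{\Sigma_*}\big((0_J,w)-sm_*\big)\,dw>0.
\]
If $J^c$ is empty, this means $f(s)=g_{\Sigma_*}(sm_*)$. By \eqref{dom} and dominated convergence, $0<\int f<\infty$ and $\sum_nf_n\sim\sqrt T\,\Xi\int f$.

Make the same substitution in $\mathcal I(b)$, together with $u=T+s\sqrt T$. For fixed $w_J$, the integral over $(s,w_{J^c})$ tends to $\int f$. It is bounded uniformly in $w_J$, since $|m_J|$ is bounded below. Integrating against $e^{-\sum_{i\in J}w_i}$ gives
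\begin{equation}\label{Iasy}
\mathcal I(b)\sim\sqrt T\,\Xi\int_\R f(s)\,ds.
\end{equation}
This proves \eqref{V1}. The bound on the whole sum now gives \eqref{V2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:CL}]
Let $|a|\to\infty$ with $a/|a|$ converging in $G$. Define a probability $\Q$, depending on $b$, on finite sequences $(\hat U_1,\dots,\hat U_N)$ by
\[
\Q\big(N=n,\ (\hat U_j)_{j\le n}\in\cdot\big)=\P\big((\hat U_j)_{j\le n}\in\cdot,\ S_n\gg b\big)/V(b).
\]
Let $O=S_N-b$ be the overshoot. Since $b\in C_n$ implies $S_n\gg b$, Corollary~\ref{C:profit}(ii) and \eqref{PK2} give
\[
\psi(a)=\frac{V(b)}{\E\sigma}\,\Q(b\in C_N).
\]
We shall prove that
\begin{equation}\label{goal}
\Q(b\in C_N)\to\kappa(\theta_*)>0.
\end{equation}

\emph{Step 1: upper bound.} For fixed $k$ and $w\ge0$, the Markov property gives
\begin{equation}\label{dens}
\Q\big(N\ge k,\ (\hat U_j)_{j\le k}\in\cdot,\ O\gg w\big)=\E\Big[\frac{V(b+w-S_k)}{V(b)};\ (\hat U_j)_{j\le k}\in\cdot\Big].
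\end{equation}
By \eqref{V1} the ratio tends to $e^{\ip{\theta_*}{S_k-w}}$. Taking $w=0$, Scheff\'e's lemma shows that $\Q(N\ge k)\to1$, and that the first $k$ steps converge in total variation to their law under $\P_{\theta_*}$. Given these steps, $O$ converges weakly in $[0,\infty]^d$ to $\zeta/\theta_*$.

The set $E_k$ is open. Consider the face on which the coordinates with $\theta_{*i}=0$ are infinite and the others are finite. There the boundary of $E_k$ lies in the boundary of a convex set, so it is null for $\zeta/\theta_*$. Hence
\begin{equation}\label{kk}
\Q(N>k,\ O\in E_k)\to\kappa_k:=\P_{\theta_*}(\zeta/\theta_*\in E_k),
\end{equation}
and $\kappa_k\downarrow\kappa(\theta_*)$. By \eqref{dual}, $b\in C_N$ is equivalent to $O\in E_{N-1}$. Therefore $\limsup\Q(b\in C_N)\le\kappa(\theta_*)$.

\emph{Step 2: the walk is nearly straight.} Let $\eta>0$. By \eqref{dens}, \eqref{V2}, the Cauchy--Schwarz inequality and Chernoff's bound, for large $|b|$ and all $j$,
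\[
\Q(N\ge j,\ |S_j-jm_*|>\eta j)\lesssim\E_\theta\big[(1+|S_j|)^{d+2};\,|S_j-jm_*|>\eta j\big]\lesssim e^{-cj},
\]
where $c=c(\eta)>0$. Together with Step 1, this shows that $\max_{j\le N}(|S_j-jm_*|-\eta j)$ is tight, and that $S_N/N\to m_*$ in probability.

Choose $i$ with $\theta_{*i}>0$. Then $O_i$ is tight, and eventually $b_i=Tm_i$. So $N/T\to1$, and hence $O/N\to\nu_*$, in probability.

We have $R(m_*-\nu_*)=\lim a/T\gg0$. We can therefore fix $\lambda=t\nu_*$ with $0<t<1$, and $\delta>0$, such that
\[
R(m_*-\lambda)\ge2\delta\1.
\]
Note that $\lambda_i=0$ whenever $\theta_{*i}>0$. So Lemma~\ref{L:surv}, applied under $\P_{\theta_*}$, gives $\kappa(\theta_*)>0$.

Fix $\varepsilon>0$. For $A>0$ and $k\ge0$, let $B_k$ be the event that
\[
R(S_j-S_k-(j-k)\lambda)\ge(\delta(j-k)-A)\1\quad\text{for all }k\le j\le N.
\]
By tightness we can choose $A$ so that $\Q(B_0^c)\le\varepsilon$ for large $|b|$. Given $N$, the steps are exchangeable under $\Q$. Hence $\Q(B_k^c)\le\varepsilon$ for every $k$, with the same $A$.

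\emph{Step 3: extending a feasible plan.} Let $0<\eta<1$ and $k\ge A/(\eta\delta)$. Let $C'_n$ be defined like $C_n$, with $\hat U_1$ replaced by $\hat U_1+\eta Ah$. Consider the event
\[
\{N>k,\ O\in E_k\}\cap B_0\cap B_k\cap\{O_i\ge(S_k)_i+N\lambda_i\text{ whenever }\lambda_i>0\}.
\]
By \eqref{kk} and Step 2, its probability has lower limit at least $\kappa(\theta_*)-2\varepsilon$. We claim that $b\in C'_N$ on this event.

Since $O\in E_k$, there are $v_1,\dots,v_k$ as in \eqref{plan} with $v_k\ll O$. Also $v_k\le S_k$, because $K\subseteq\overline G$. Mix the linear continuation of this plan with the straight line $j\lambda$:
\[
v'_j=(1-\eta)\big(v_{j\wedge k}+(j-k)^+\lambda\big)+\eta j\lambda,\qquad1\le j\le N.
\]
Then $0\ll v'_1\le\dots\le v'_N\le v_k+N\lambda\le O$. Moreover, by $B_k$ and $B_0$,
\begin{align*}
R(S_j+\eta Ah-v'_j)&=(1-\eta)R\big(S_j-v_{j\wedge k}-(j-k)^+\lambda\big)\\
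&\qquad+\eta\big(R(S_j-j\lambda)+A\1\big)\\
&\ge\big(-A1_{\{j>k\}}+\eta\delta j\big)\1\ \ge\ 0.
\end{align*}
So $S_N+\eta Ah-v'_N\in C'_N$ by Lemma~\ref{L:sets}(iii). This vector dominates $b$, and Lemma~\ref{L:sets}(i) proves the claim.

\emph{Step 4: removing the perturbation.} By Theorem~\ref{T:path} and Lemma~\ref{L:least}(ii), there is $q\ge0$, depending only on $b$ and $\hat U_2,\dots,\hat U_n$, such that
\[
b\in C_n\iff\hat U_1\gg q,\qquad b\in C'_n\iff\hat U_1+\eta Ah\gg q.
\]
Put
\[
\mu(\eta)=\sum_i\sup_{x\ge0}\P\big(x-\eta Ah_i<(\hat U_1)_i\le x\big).
\]
By the second part of (H5), $\mu(\eta)\to0$ as $\eta\to0$. If $\hat U_1\le L\1$ and $S_n\gg b$, then $S_n-\hat U_1\gg b-L\1$. Conditioning on $\hat U_2,\dots,\hat U_n$ and summing over $n$ gives
\[
\Q(b\in C'_N\setminus C_N,\ \hat U_1\le L\1)\le\mu(\eta)\frac{V(b-L\1)}{V(b)}\to\mu(\eta)e^{L\ip{\theta_*}{\1}}.
\]
Choose $L$ with $\P_{\theta_*}(\hat U_1\not\le L\1)<\varepsilon$. Then choose $\eta$ so that the last limit is below $\varepsilon$, and then $k$ as in Step 3. We obtain $\liminf\Q(b\in C_N)\ge\kappa(\theta_*)-4\varepsilon$, which proves \eqref{goal}.

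It remains to check continuity. Let $a_j\to a_*$ be unit vectors in $G$. By \eqref{goal} along rays, there are $t_j\ge j$ such that $\Q(b\in C_N)$, computed at $a=t_ja_j$, is within $1/j$ of $\kappa(\theta(R^{-1}a_j))$. Applying \eqref{goal} to the sequence $t_ja_j$ shows that $\kappa(\theta(R^{-1}a_j))\to\kappa(\theta(R^{-1}a_*))$. Now \eqref{CL} follows from \eqref{goal}, \eqref{V1} and compactness.
\end{proof}

\begin{Corollary}\label{C:ray}
Assume (H2)--(H5).

(i) Fix $a\in G$, and let $r$ be the number of positive coordinates of $\theta(b)$. There is $c(a)\in(0,\infty)$ such that
\[
\psi(ta)\sim c(a)\,t^{-(r-1)/2}e^{-t\gamma(b)}\qquad(t\to\infty).
\]
If $r=d$, then, with all quantities evaluated at $b$,
\[
c(a)=\frac{\kappa(\theta)}{\E\sigma\;(2\pi T)^{(d-1)/2}\,\sqrt{\det\Sigma\,\ip{m}{\Sigma^{-1}m}}\;\theta_1\cdots\theta_d}.
\]

(ii) On the whole of $\overline G$, $\psi(a)\le e^{-\gamma(b)}$, and $\log\psi(a)=-\gamma(b)+o(|a|)$ as $|a|\to\infty$.
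\end{Corollary}

\begin{proof}
Along a ray, $\theta$ is constant and $T$ is linear. So (i) follows from \eqref{CL} and \eqref{Iasy}. The bound in (ii) is the maximal inequality for the supermartingales $e^{\ip{\theta}{S_n}}$, $\theta\in\Theta$. For the matching lower bound, use $\psi(a)\ge\psi(a+\varepsilon|a|\1)$ and apply \eqref{CL}. Here $\log\mathcal I=O(\log T)$ by \eqref{Iasy}, and $\gamma$ is Lipschitz, so we may let $\varepsilon\to0$.
\end{proof}

\subsection{Examples}

\begin{Example}[Cram\'er--Lundberg network]\label{Ex}
Let the companies have premium rates $c_i>0$ and independent compound Poisson claims, with rates $\lambda_i>0$ and sizes $X^{(i)}$. Ruin can occur only at claim epochs. So $U_1=Ac-X^{(i)}e_i$ with probability $\lambda_i/\lambda$, where $A$ is an independent exponential variable of rate $\lambda=\sum_i\lambda_i$.

Suppose that each $X^{(i)}$ is continuous and unbounded, and that the domain of its moment generating function is open. Suppose also that some column of $R^{-1}$ is strictly positive, as in \cite{Ra}. Then (H2), (H4) and (H5) hold, so Theorem~\ref{T:CL} applies under (H3). Some of the companies may be unprofitable. Put $k_i(s)=\lambda_i(\E e^{sX^{(i)}}-1)-c_is$. The substitution $\theta=(I-P)\xi$ gives
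\[
\gamma(R^{-1}a)=\max\Big\{\ip{\xi}{a}:\ \xi\ge P\xi,\ \sum_ik_i(\xi_i)\le0\Big\}.
\]

Now let the companies be identical and profitable, with Lundberg exponent $s_0>0$ given by $k_i(s_0)=0$, and let $P$ be substochastic. For $a=\1$, Jensen's inequality shows that the maximiser is $\xi=s_0\1$. Thus $\theta=s_0(\1-P\1)$, and
\[
\psi(t\1)\sim c(\1)\,t^{-(r-1)/2}e^{-ds_0t},\qquad r=\#\Big\{i:\sum_jP_{ij}<1\Big\}.
\]
The exponential rate is the same for all these treaties, while the treaty determines the power of $t$.
\end{Example}

\begin{Example}[Two companies, and one]
Assume (L), which always holds for $d=2$, and (H2)--(H5). On $\{\sigma>k\}$, Proposition~\ref{P:vec} gives $E_k=\{w\gg S_k-W_k\}$. Undoing the change of measure in \eqref{kappa} yields
\[
\kappa(\theta)=\lim_{k\to\infty}\E\big[e^{\ip{\theta}{W_k}};\sigma>k\big].
\]
For $d=1$ this equals $\P_\theta(\sigma=\infty)$, and $\mathcal I(b)=1/(\theta m)$. So \eqref{CL} reduces to Cram\'er's classical estimate
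\[
\psi(a)\sim\frac{(1-p)\,\P_\theta(\sigma=\infty)}{\theta m}\,e^{-\theta a}.
\]
\end{Example}

\end{document}
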